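# Exact Shortfall Hedges for Binary Options on a Non-traded Asset

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hedging of options on a non-traded asset under shortfall risk with a power loss function. The hedging stock is assumed to be a martingale, with constant correlation $\nu$ to the non-traded asset. For every binary option, path dependent or not, and every loss exponent $p\ge2$, we show that the minimal expected loss and the optimal hedge are obtained by a Legendre transform from the value of one perpetual American option on two independent Black–Scholes assets. For $p=2$ this gives a closed form solution in terms of normal inverse Gaussian distributions, and an explicit upper bound for all bounded claims on the non-traded asset. As the shortfall threshold $\xi$ tends to zero, the risk of a binary option approaches its superhedging price at the rate $\xi^{\min(1/p,\,1-\nu^2)+o(1)}$, so there is a phase transition in the correlation.

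## 1 Introduction

An investor has sold a claim $X$ on an asset $Y$ that cannot be traded, and hedges it with a correlated stock $S$. Given a loss function $\ell$ and capital $v$, she faces the control problem

$$H(v,X)=\inf_\theta \mathbb E\Big[\ell\Big(X-v-\int_0^T\theta_t\,\mathrm dS_t\Big)\Big].\tag{1.1}$$

The capital $u(\xi,X)$ at which $H$ falls to a threshold $\xi>0$ is the *market-adjusted shortfall risk* of the claim.

When $\ell$ is exponential, a power transformation linearizes the Hamilton–Jacobi–Bellman (HJB) equation and $u$ is explicit [6, 13]. In their study of static-dynamic hedging, İlhan, Jonsson & Sircar [8] consider instead the one-sided loss

$$\ell(y)=\tfrac1p(y^+)^p,\qquad p>1.\tag{1.2}$$

They observe that the variables no longer separate, solve the case $p=2$ by finite differences, and conclude that much of the tractability of the exponential case is lost.

We ask whether the problem with loss (1.2) has a linear structure of its own. We show that it does when $S$ is a martingale, $p\ge2$, and the claim is binary.

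### Binary Options and an Auxiliary American Option

A binary option pays one dollar if an event $A$, determined by the path of $Y$, occurs. Examples are digital, one-touch, double-no-touch and digital Asian options. We find that the marginal loss $-\partial_vH$, as a function of the capital $v$ and the probability $b=P(A)$, is the Legendre transform of the value of a perpetual American option. The option is written on two fictitious independent assets, with volatilities $\sqrt{1-\nu^2}$ and $|\nu|$, and the same option serves for all events $A$.

For $p=2$ the option is exercised when the two assets meet. This yields

$$-\partial_vH(v,\mathbf 1_A)=\sup_{x>0}\,e^{-x}\big(\Psi_x(b)-v\big),$$

where $\Psi_x$ is an explicit concave distortion built from normal inverse Gaussian laws.

Section 2 describes the model and an optimality criterion. In Section 3 we prove the representation for $p\ge2$. Section 4 gives the closed form for $p=2$, extends it to an upper bound for general claims, and discusses related work. In Section 5 we study small thresholds, and Section 6 concludes. Appendix A explains how the American option arises from the HJB equation.

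## 2 Problem Formulation & Analysis

### 2.1 The Model

Let $W^1,W^2$ be independent Brownian motions on $[0,T]$ with augmented filtration $(\mathcal F_t)$. We fix $\nu$ with $0<|\nu|<1$ and put

$$\nu'=\sqrt{1-\nu^2},\qquad s=|\nu|\nu',\qquad B=\nu W^1+\nu'W^2 .$$

Interest rates are zero, and

$$\mathrm dS_t=\sigma(Y_t)S_t\,\mathrm dW^1_t,\qquad \mathrm dY_t=a_0(Y_t)\,\mathrm dt+a(Y_t)\,\mathrm dB_t .$$

We assume that $Y$ is a strong solution, and that $\sigma$ is bounded and bounded away from zero. This is the model of [8, Section 5] with the drift of the stock set to zero.

A *claim* is a bounded random variable that is measurable for the $\sigma$-field $\mathcal F^B_T$ generated by $B$. Every bounded functional of the path of $Y$ is a claim. Wealth processes have the form $V=v+\int\varphi\,\mathrm dW^1$, with $\varphi$ predictable for the full filtration. They are *admissible* if they are bounded below by a constant, and the infimum in (1.1) is over these.

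Throughout, $\ell$ is given by (1.2), $q=p/(p-1)$, and

$$f(y)=\ell'(y)=(y^+)^{p-1}.$$

The function $H(\cdot,X)$ is finite and convex, and vanishes for $v\ge\|X\|_\infty$. By Jensen's inequality it is at least $\ell(\mathbb E[X]-v)$. Hence $u(\xi,X)$ is the unique solution of $H(u,X)=\xi$.

### 2.2 Optimal Pairs

We use convex duality in the following standard form.

**Definition 2.1.** An *optimal pair* for $X$ consists of an $L^p$-martingale $V=V_0+\int\varphi\,\mathrm dW^1$ and an $L^q$-martingale $D=D_0+\int\psi\,\mathrm dW^2$ such that $D_T=f(X-V_T)$.

**Lemma 2.2.**

*(a) If $(V,D)$ is an optimal pair with $V_0=v$, then $H(v,X)=\mathbb E[\ell(X-V_T)]$, and $-D_0$ is a subgradient of $H(\cdot,X)$ at $v$.*

*(b) If $p=2$, $X\ge0$ and $v<\|X\|_\infty$, then an optimal pair with $V_0=v$ exists.*

*Proof.* Let $Z=Z_0+\int\psi\,\mathrm dW^2$ be a nonnegative martingale and let $V'\ge-n$ be admissible. Then $Z(V'+n)$ is a nonnegative local martingale, so

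$$\mathbb E[Z_TV'_T]\le Z_0V_0'.\tag{2.1}$$

For (a), the product $DV$ is a martingale by the inequalities of Doob and Hölder. Convexity of $\ell$ and (2.1) give

$$\mathbb E[\ell(X-V'_T)]\ge \mathbb E[\ell(X-V_T)]+\mathbb E[D_T(V_T-V_T')]\ge \mathbb E[\ell(X-V_T)]-D_0(V_0'-v).$$

Stopping $V$ when $|V|$ reaches $n$ gives admissible processes whose terminal values converge to $V_T$ in $L^p$. Both assertions follow.

For (b), minimize $\mathbb E[\ell(X-V_T)]$ over square integrable martingales $V=v+\int\varphi\,\mathrm dW^1$. Stopping at the level $\|X\|_\infty$ does not increase the loss, and $V_T^-\le(X-V_T)^+$. So some minimizing sequence is bounded in $L^2$, and any weak limit point is a minimizer. The first order condition says that $(X-V_T)^+$ is orthogonal to all square integrable $W^1$-integrals. Martingale representation then provides $D$. □

The process $V$ of an optimal pair need not be bounded below. As the proof shows, its stopped versions form an admissible minimizing sequence.

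## 3 Binary Options

In this section $p\ge2$. For $A\in\mathcal F^B_T$, martingale representation in the filtration of $B$ gives

$$b_t:=P(A\mid\mathcal F_t)=P(A)+\int_0^t\eta\,\mathrm dB .$$

### 3.1 Representation of the Value Function

Let $f^*(r)=\sup_y\,(ry-f(y))$ for $r\ge0$.

- If $p>2$, then $f^*(r)=(p-2)\big(r/(p-1)\big)^m$ with $m=\frac{p-1}{p-2}$, and we set $I=(0,\infty)$.
- If $p=2$, then $f^*$ is zero on $[0,1]$ and infinite beyond, and we set $I=(0,1)$.

In both cases $f(y)=\sup_{r\in I}(ry-f^*(r))$.

On an auxiliary space with independent Brownian motions $Z^1,Z^2$, let

$$M_t=e^{\nu'Z^1_t-\nu'^2t/2},\qquad N_t=e^{\nu Z_t^2-\nu^2t/2},\qquad t\ge0 .$$

Our American option is a call on $rM$ with strike $K$, less an exercise fee:

$$c(r,K)=\sup_\tau\mathbb E\Big[(rM_\tau-K)^+-N_\tau f^*\Big(\frac{rM_\tau}{N_\tau}\Big)\Big],\qquad r\in I,\ K>0 .\tag{3.1}$$

The supremum is over bounded stopping times. For $b\in[0,1]$ define

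$$\Sigma(r,b)=\inf_{K>0}\big(c(r,K)+bK\big),\qquad F(v,b)=\sup_{r\in I}\big(\Sigma(r,b)-rv\big),\tag{3.2}$$

and let $\mathcal S=(-\infty,1)\times(0,1)$.

**Theorem 3.1.** *Let $p\ge2$, let $A\in\mathcal F_T^B$ have probability $b\in(0,1)$, and let $v<1$. Then*

$$H(v,\mathbf 1_A)=\int_v^1F(w,b)\,\mathrm dw .\tag{3.3}$$

*With $\chi=-F_b/F_v$, an optimal pair is given by*

$$\mathrm dV_t=\nu\,\chi(V_t,b_t)\,\eta_t\,\mathrm dW^1_t,\quad V_0=v,\qquad D_t=F(V_t,b_t),\tag{3.4}$$

*until $(V_t,b_t)$ reaches the boundary of $\mathcal S$. After that time $V$ and $D$ are constant.*

**Remark 3.2.** The variance-minimizing hedge [4] has gains $\int\nu\eta\,\mathrm dW^1$. The shortfall hedge is thus a multiple of it. The multiplier $\chi$ depends only on current wealth and the current probability of $A$, and not on time or on the terms of the contract.

The proof rests on two lemmas, which we establish in Section 3.3.

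**Lemma 3.3.** *The function $F$ is smooth on $\mathcal S$, with $F_v<0$, and*

$$F_{bb}+2\nu^2\chi F_{vb}+\nu^2\chi^2F_{vv}=0 .\tag{3.5}$$

**Lemma 3.4.** *On $\mathcal S$ we have $f(b-v)\le F(v,b)\le f(1-v)$. If $(v_n,b_n)\in\mathcal S$ tends to $(v,0)$, then $F(v_n,b_n)\to f(-v)$.*

*Proof of Theorem 3.1.* Since $\chi$ is smooth, for large $n$ the equation for $V$ has a unique solution up to the exit time $\zeta_n$ of $(V_t,b_t)$ from $(-n,1-\frac1n)\times(\frac1n,1-\frac1n)$. We have $\zeta_n<T$, because $b_T\in\{0,1\}$.

Apply Itô's formula to $D$. The drift vanishes by (3.5). The coefficient of $\mathrm dW^1$ is $\nu\eta(\chi F_v+F_b)=0$. Hence

$$\mathrm dD_t=\nu'F_b(V_t,b_t)\,\eta_t\,\mathrm dW_t^2 .$$

Up to $\zeta_n$, the processes $V$ and $D$ are therefore bounded orthogonal martingales. Lemma 3.4 gives $f(-V)\le D\le(1-V)^{p-1}$, so

$$\mathbb E\big[(V_{\zeta_n}^-)^p\big]\le\mathbb E\big[(1-V_{\zeta_n})D_{\zeta_n}\big]=(1-v)F(v,b).$$

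As $V\le1$, the martingale $(V_{\zeta_n})_n$ is bounded in $L^p$, and then $(D_{\zeta_n})_n$ is bounded in $L^q$. They converge almost surely, and in these norms, to limits $V_T$ and $D_T$. By the Burkholder–Davis–Gundy inequalities, the limiting martingales are integrals with respect to $W^1$ and $W^2$ respectively.

Let $\zeta=\lim\zeta_n$. Since $V_T$ is finite, either $V_T=1$ or $b_\zeta\in\{0,1\}$. In the second case $b_\zeta=\mathbf 1_A$ almost surely. In both cases Lemma 3.4 gives $D_T=f(\mathbf 1_A-V_T)$.

So $(V,D)$ is an optimal pair. By Lemma 2.2, $-F(v,b)$ is a subgradient of $H(\cdot,\mathbf 1_A)$ at every $v<1$. Since $H(1,\mathbf 1_A)=0$, we obtain (3.3). □

### 3.2 The American Option

For $x>0$ let

$$\tau_x=\inf\{t: M_t=e^xN_t\},\qquad L_x=M_{\tau_x},$$

with $M_\infty=0$. Writing $\mathrm K_1$ for the modified Bessel function, let

$$n_x(w)=\frac{xe^{x/2}}{2\pi}\,\frac{\mathrm K_1\big(\tfrac12\sqrt{x^2+w^2}\big)}{\sqrt{x^2+w^2}},\qquad w\in\mathbb R .\tag{3.6}$$

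This is a symmetric normal inverse Gaussian density. The appearance of such densities as Brownian hitting laws is classical [1].

**Lemma 3.5.** *We have $\mathbb E[L_x]=1$ and $P(L_x>0)=\min(1,e^{(2\nu^2-1)x})$. For measurable $g\ge0$,*

$$\mathbb E[g(L_x);L_x>0]=\int g\big(e^{\nu'^2x+sw}\big)\,e^{-\nu'^2x-sw}\,n_x(w)\,\mathrm dw .\tag{3.7}$$

*If $p=2$ and $r=e^{-x}$, then $c(r,K)=\mathbb E[(rL_x-K)^+]$.*

*Proof.* Put $\kappa=\nu^2-\frac12$, so that $\kappa^2+s^2=\frac14$. The processes $U=\nu'Z^1-\nu Z^2$ and $U'=\operatorname{sgn}(\nu)(\nu Z^1+\nu'Z^2)$ are independent Brownian motions, and $\log(M_t/N_t)=U_t+\kappa t$. This gives $P(\tau_x<\infty)=\min(1,e^{2\kappa x})$. Since $\nu'Z^1=\nu'^2U+sU'$, on $\{\tau_x<\infty\}$ we have

$$\log L_x=\nu'^2x+s\big(U'_{\tau_x}-s\tau_x\big).\tag{3.8}$$

On this event, $U'_{\tau_x}-s\tau_x$ has density

$$\int_0^\infty\frac{xe^{-(x-\kappa t)^2/2t}}{\sqrt{2\pi t^3}}\,\frac{e^{-(w+st)^2/2t}}{\sqrt{2\pi t}}\,\mathrm dt=\frac{xe^{\kappa x-sw}}{2\pi}\int_0^\infty e^{-\frac{x^2+w^2}{2t}-\frac t8}\,\frac{\mathrm dt}{t^2}=e^{-\nu'^2x-sw}n_x(w).$$

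This proves (3.7). The same calculation with $(\kappa,s)=(\frac12,0)$ shows that $\int n_x=1$, so $\mathbb E[L_x]=1$.

Now let $p=2$. A bounded stopping time has finite value in (3.1) only if $rM_\tau\le N_\tau$ almost surely. The martingale $rM-N$ is then nonpositive on $[0,\tau]$, which forces $\tau\le\tau_x$. Since $(rM-K)^+$ is a submartingale,

$$c(r,K)=\lim_{n\to\infty}\big(r-\mathbb E[rM_{\tau_x\wedge n}\wedge K]\big)=r-\mathbb E[rL_x\wedge K]=\mathbb E[(rL_x-K)^+].\qquad\square$$

**Lemma 3.6.** *Let $p\ge2$.*

*(a) The function $c$ is convex in $K$, and $(r-K)^+\le c(r,K)+f^*(r)\le r$. Moreover $c(r,K)+f^*(r)\to0$ as $K\to\infty$, and for each $k>0$ the ratio $(c(r,rk)+f^*(r))/r$ is nonincreasing in $r$.*

*(b) The slope $\bar b(r):=-c_K(r,0+)$ equals $r^{1-2\nu^2}$ if $p=2$ and $\nu^2<\frac12$, and equals $1$ otherwise.*

*(c) The function $c$ is $C^1$. On the open set $\mathcal O=\{-1<c_K<0\}$ it is smooth, $c_{KK}>0$, and*

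$$r^2c_{rr}+2\nu^2rKc_{rK}+\nu^2K^2c_{KK}=0 .\tag{3.9}$$

*Proof.* Let $C(\alpha,\beta)=\beta\,c(\alpha/\beta,1/\beta)$. This is the value of optimally stopping $\Xi=(\alpha M,\beta N)$ with payoff $g(\alpha,\beta)=(\alpha-1)^+-\beta f^*(\alpha/\beta)$. Equation (3.9) is equivalent to $\mathcal LC=0$, where

$$\mathcal L=\tfrac12\nu'^2\alpha^2\partial_{\alpha\alpha}+\tfrac12\nu^2\beta^2\partial_{\beta\beta}$$

is the generator of $\Xi$.

Suppose $p=2$. Parts (a) and (b) follow from Lemma 3.5 and the fact that $\tau_x$ increases with $x$. Smoothness and $c_{KK}>0$ follow from (3.7). The equation $\mathcal LC=0$ on $\{\alpha<\beta\}$ follows from the strong Markov property.

Suppose from now on that $p>2$. Let $\Gamma_t=\frac12m(m-1)\int_0^tM_z^mN_z^{1-m}\,\mathrm dz$. By Itô's formula,

$$\frac{c(r,rk)+f^*(r)}{r}=\gamma\Big(\frac{f^*(r)}r,k\Big),\qquad\gamma(y,k):=\sup_\tau\mathbb E\big[(M_\tau-k)^+-y\Gamma_\tau\big].\tag{3.10}$$

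The function $\gamma$ is jointly convex and nonincreasing in each variable, and $(1-k)^+\le\gamma\le1$. Also $f^*(r)/r$ is a multiple of $r^{m-1}$, with $m>1$. This proves (a), apart from the limit in $K$.

For that limit, let $\tilde P$ have density process $M$ on bounded time intervals, and put $\tilde\Gamma=\int M^{-1}\mathrm d\Gamma$. The expectation in (3.10) is at most $\tilde{\mathbb E}[\mathbf 1_{\{M_\tau>k\}}-y\tilde\Gamma_\tau]$. So for every $t$,

$$\gamma(y,k)\le\tilde P\Big(\max_{[0,t]}M>k\Big)+\tilde P\big(y\tilde\Gamma_t<1\big).$$

Let $k\to\infty$ and then $t\to\infty$. Under $\tilde P$, the process $\log(M/N)$ is a Brownian motion with drift $\frac12$, and $\tilde\Gamma_t$ is a multiple of $\int_0^t(M/N)^{m-1}$. Both terms therefore vanish in the limit.

For (b), let $\zeta$ be the first time that $M=\frac12$. For $k<\frac12$,

$$0\le\gamma(y,k)-(1-k)=\sup_\tau\mathbb E[(k-M_\tau)^+-y\Gamma_\tau]\le kP(y\Gamma_\zeta<k)=o(k)\quad\text{as }k\downarrow0.$$

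For (c), note first that $C$ is continuous, by (3.10). On a finite horizon the running maximum of $|g(\Xi_t)|$ is integrable, so the finite-horizon value process is the Snell envelope and hence a supermartingale [14, Chapter I]. By monotone convergence in the horizon, $C(\Xi_t)$ is a supermartingale. Thus $\mathcal LC\le0$ in the sense of distributions.

We obtain regularity by a classical argument (cf. [11]). In the coordinates $(y,k)$, the last inequality reads $\operatorname{tr}(\mathsf a\nabla^2\gamma)\le \mathsf h$, where $\mathsf a$ is smooth and positive definite and $\mathsf h$ is locally bounded. Since $\gamma$ is convex, $\nabla^2\gamma$ is a nonnegative matrix-valued measure, and so it must be locally bounded. Hence $c$ is $C^1$.

Suppose next that $g\le C-\delta$ on a closed ball, with $\delta>0$. Start $\Xi$ in the ball and let $\zeta$ now be the exit time. For bounded $\tau$,

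$$\mathbb E[g(\Xi_\tau)]\le\mathbb E[C(\Xi_{\tau\wedge\zeta})]-\delta P(\tau<\zeta)\le C(\Xi_0)-\delta P(\tau<\zeta).$$

Along a maximizing sequence $P(\tau<\zeta)\to0$, and so $C(\Xi_0)=\mathbb E[C(\Xi_\zeta)]$. Therefore $C$ is smooth with $\mathcal LC=0$ on $\{C>g\}$. At a point where $C=g$, the differentiable function $c(r,\cdot)$ touches $(r-\cdot)^+-f^*(r)$ from above, so $c_K\in\{-1,0\}$. Thus $c$ is smooth and satisfies (3.9) on $\mathcal O$.

Finally, (3.9) is elliptic with constant coefficients in $(\log r,\log K)$. Hence $K^2c_{KK}$ is a nonnegative solution of (3.9) on $\mathcal O$. Suppose it vanished at a point $(r,K_0)\in\mathcal O$. By the strong maximum principle it would vanish on that component of $\mathcal O$. By continuity, $c_K(r,\cdot)$ would then equal a constant in $(-1,0)$ on all of $(0,\infty)$, contradicting the lower bound in (a). □

### 3.3 Proofs of Lemma 3.3 and Lemma 3.4

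*Proof of Lemma 3.3.* Let $J=c_{rK}^2-c_{rr}c_{KK}$. By (3.9),

$$r^2J=(rc_{rK}+\nu^2Kc_{KK})^2+s^2K^2c_{KK}^2>0\quad\text{on }\mathcal O.\tag{3.11}$$

Fix $(v,b)\in\mathcal S$. By Lemma 3.6(b), $I_b=\{r\in I:\bar b(r)>b\}$ is an open interval. For $r\in I_b$, the infimum in (3.2) is attained at the unique $K$ with $c_K(r,K)=-b$. The implicit function theorem gives

$$\Sigma_r=c_r,\quad\Sigma_b=K,\quad\Sigma_{rr}=-\frac J{c_{KK}},\quad\Sigma_{rb}=-\frac{c_{rK}}{c_{KK}},\quad\Sigma_{bb}=-\frac1{c_{KK}}.\tag{3.12}$$

In particular $\Sigma_r(\cdot,b)$ is strictly decreasing on $I_b$.

We claim that the upper semicontinuous function $\phi(r)=\Sigma(r,b)-rv$ attains its supremum over $I$ at a point of $I_b$. We rule out the alternatives in three steps.

*The lower end of $I$.* If $L\ge0$ has mean one, then for all $k>0$,

$$\mathbb E[(L-k)^+]+bk\ge1-\mathbb E[L\wedge b^{-1}],$$

as one sees by treating $k\le1/b$ and $k>1/b$ separately. For $p=2$, apply this to $L_x$, which tends to zero as $x\to\infty$. For $p>2$, take $\tau=t$ in (3.1), apply it to $M_t$, and let $r\downarrow0$ and then $t\to\infty$. Since $\Sigma\le r$, in both cases $\Sigma(r,b)/r\to1$ as $r\downarrow0$. So $\phi(r)$ tends to zero through positive values.

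*The upper end of $I$.* For $p>2$, we have $\phi(r)\le r(1-v)-f^*(r)\to-\infty$. For $p=2$ and $r=e^{-x}$,

$$\frac{\Sigma(r,b)}r-b=\inf_{k>0}\mathbb E\big[(1-b)(L_x-k)^++b(k-L_x)^+\big].$$

This lies between $\min(b,1-b)\,d_x$ and $d_x$, where $d_x=\mathbb E[(L_x-1)^+]=\mathbb E[(1-L_x)^+]$. As $x\downarrow0$, we have $d_x\to0$ by bounded convergence. By (3.7) and Fatou's lemma,

$$\liminf_{x\downarrow0}\frac{d_x}x\ge\int_0^\infty(1-e^{-sw})\frac{\mathrm K_1(w/2)}{2\pi w}\,\mathrm dw=\infty,$$

because $\mathrm K_1(w/2)\sim2/w$ at zero. So $\phi(r)\to b-v$ as $r\uparrow1$, and $\phi(r)>b-v$ for $r$ near $1$.

*The set $I\setminus I_b$.* This set is nonempty only if $p=2$ and $\nu^2<\frac12$. It is then $(0,r_b]$, with $r_b=b^{1/(1-2\nu^2)}$, and on it $\phi(r)=r(1-v)$ is strictly increasing. Let $K(r)$ be the minimizer for $r>r_b$. Then $K(r)\to0$ as $r\downarrow r_b$, because $-c_K(r_b,K)<b$ for every $K>0$. By convexity in $K$,

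$$0\le r-\Sigma(r,b)\le(\bar b(r)-b)K(r)=o(r-r_b).$$

So $\phi$ has right derivative $1-v>0$ at $r_b$. This proves the claim.

It follows that there is exactly one $(r,K)\in\mathcal O$ with $(c_r,-c_K)=(v,b)$, and that $F=c+bK-rv$ at this point. The map $(r,K)\mapsto(c_r,-c_K)$ has Jacobian determinant $J>0$. By the inverse function theorem $F$ is smooth, with

$$F_v=-r,\qquad F_b=K,\qquad(F_{vv},F_{vb},F_{bb})=J^{-1}(c_{KK},c_{rK},c_{rr}).$$

Thus $\chi=K/r$, and (3.5) is (3.9) divided by $r^2J$. □

*Proof of Lemma 3.4.* By Lemma 3.6(a), $rb\le\Sigma(r,b)+f^*(r)\le r$, which gives the two bounds. By the same lemma, $g(r,b)=(\Sigma(r,b)+f^*(r))/r$ is nonincreasing in $r$ and tends to zero as $b\downarrow0$. For $\epsilon\in I$ we therefore have $\Sigma(r,b)+f^*(r)\le\epsilon+rg(\epsilon,b)$ for all $r\in I$. Hence

$$f(b-v)\le F(v,b)\le\epsilon+f\big(g(\epsilon,b)-v\big).$$

Evaluate at $(v_n,b_n)$, let $n\to\infty$, and then let $\epsilon\downarrow0$. □

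## 4 Quadratic Shortfall

We now take $p=2$, the case computed numerically in [8].

### 4.1 The Closed Form

For $b\in[0,1]$, put

$$\Psi_x(b)=e^x\Sigma(e^{-x},b)=\inf_{k>0}\big(\mathbb E[(L_x-k)^+]+bk\big).$$

This function is concave in $b$, increases from $\Psi_x(0)=0$ to $\Psi_x(1)=1$, and is nondecreasing in $x$.

For $b\in(0,1)$, let $\bar x=\log(1/b)/(1-2\nu^2)$ if $\nu^2<\frac12$, and $\bar x=\infty$ otherwise. For $x\ge\bar x$ we have $\Psi_x(b)=1$. For $x<\bar x$, formula (3.7) gives

$$\Psi_x(b)=\int_{w_*}^\infty n_x(w)\,\mathrm dw,\qquad\text{where } w_* \text{ solves}\quad e^{-\nu'^2x}\int_{w_*}^\infty e^{-sw}n_x(w)\,\mathrm dw=b.\tag{4.1}$$

**Theorem 4.1.** *Let $p=2$ and let $A\in\mathcal F^B_T$ have probability $b\in(0,1)$. Write $\Psi(x)=\Psi_x(b)$. The graph of $\xi\mapsto u(\xi,\mathbf 1_A)$, $\xi>0$, is the curve*

$$u=\Psi(x)-\Psi'(x),\qquad 2\xi=e^{-x}\Psi'(x)^2+\int_x^{\bar x}e^{-y}\Psi'(y)^2\,\mathrm dy,\qquad0<x<\bar x .\tag{4.2}$$

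*At the point with parameter $x$, the hedge multiplier is $\chi(u,b)=e^{\nu'^2x+sw_*}$.*

*Proof.* With $r=e^{-x}$ we have $\Sigma_r=\Psi-\Psi'=:v(x)$. By the proof of Lemma 3.3, $v(x)$ is strictly increasing on $(0,\bar x)$ and takes every value below $1$. It takes no other values, since $\Psi<1$ and $\Psi'\ge0$. The same proof gives $F(v(x),b)=e^{-x}\Psi'(x)$. By (3.3),

$$H(v(x),\mathbf 1_A)=\int_x^{\bar x}e^{-y}\,\Psi'\,(\Psi'-\Psi'')\,\mathrm dy .$$

Integration by parts gives (4.2). The boundary term at $\bar x$ vanishes because $0\le\Psi'\le1-v(x)\to0$. Finally, $\chi=K/r$ is the minimizing $k$ in the definition of $\Psi_x(b)$, which is $e^{\nu'^2x+sw_*}$. □

**Remark 4.2.** The formulas can be checked at the two excluded correlations. At $\nu=0$ they give $\Psi_x(b)=\min(1,e^xb)$, so $F=\mathbb E[(\mathbf 1_A-v)^+]$, the unhedged value. At $|\nu|=1$ they give $\Psi_x(b)=b$, so $F=(b-v)^+$, the complete market value.

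**Remark 4.3.** For $\lambda>0$ we have $u(\xi,\lambda\mathbf 1_A)=\lambda\,u(\xi/\lambda^2,\mathbf 1_A)$, which is convex in $\lambda$. Suppose the binary option trades at price $g$. Then selling $\lambda$ units is an optimal static position, in the sense of minimizing $u(\xi,\lambda\mathbf 1_A)-\lambda g$, exactly when

$$g=v+\frac{2H(v,\mathbf 1_A)}{F(v,b)},\qquad\text{where } H(v,\mathbf 1_A)=\xi/\lambda^2 .$$

Long positions are handled by passing to $A^c$.

### 4.2 A Bound for General Claims

Each $\Psi_x$ defines a distorted expectation

$$R_x(X)=\int_0^\infty\Psi_x\big(P(X>y)\big)\,\mathrm dy,\qquad X\ge0 .$$

The next result uses these to bound the risk of any claim in terms of its distribution alone. After adding a constant, it applies to puts on $Y$ and to any bounded exotic on $Y$ combined with a static position in puts.

**Theorem 4.4.** *Let $p=2$ and let $X\ge0$ be a claim. Then for all $v$,*

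$$H(v,X)\le\int_v^\infty\sup_{x>0}e^{-x}\big(R_x(X)-w\big)\,\mathrm dw,$$

*with equality if $X$ takes two values.*

*Proof.* The equality follows from Theorem 3.1 by translation and scaling. For the inequality, $X_n=\lceil nX\rceil/n$ satisfies $H(v,X)\le H(v,X_n)$ and $R_x(X_n)\le R_x(X)+1/n$. So we may assume that $X=\sum_{i=1}^n\lambda_i\mathbf 1_{A_i}$, with $\lambda_i>0$ and nested events $A_i$ of positive probability. Then $R_x(X)=\sum\lambda_i\Psi_x(P(A_i))$. Let $\mathbf b_t=(b^i_t)$ be the vector of conditional probabilities of the $A_i$, with $\mathrm db^i=\eta^i\,\mathrm dB$.

*Step 1: a smooth supersolution.* The function $c^\epsilon=c+\epsilon(r/K+K)$ solves (3.9) and has $c^\epsilon_{KK}>0$. Its derivative $c_K^\epsilon$ increases from $-\infty$ to $\epsilon$. Hence $\Sigma^\epsilon=\inf_K(c^\epsilon+bK)$ is smooth on $(0,1)\times[0,1]$, and (3.11) and (3.12) hold for it. They give $\Sigma^\epsilon_{rr}<0$ and

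$$\Sigma^\epsilon_{bb}+\frac{\mathcal Q(r\Sigma^\epsilon_{rb},\Sigma^\epsilon_b)}{r^2|\Sigma^\epsilon_{rr}|}=0,\qquad\mathcal Q(y,z):=y^2-2\nu^2yz+\nu^2z^2.\tag{4.3}$$

For fixed $b>0$, the infimum defining $\Sigma$ may be restricted to $K\le1/b$. Replacing $K$ by $K+\sqrt\epsilon$ shows that $\Sigma\le\Sigma^\epsilon\le\Sigma+O(\sqrt\epsilon)$, uniformly in $r$.

Define

$$\Theta(r,\mathbf b)=\sum_i\lambda_i\Sigma^\epsilon(r,b^i)+\epsilon\sqrt{r(1-r)},\qquad G(v,\mathbf b)=\sup_{0<r<1}\big(\Theta(r,\mathbf b)-rv\big).$$

We have $\Theta_{rr}<0$, and $\Theta_r$ runs from $+\infty$ to $-\infty$. So $G$ is smooth on $\mathbb R\times[0,1]^n$. Since $\Sigma\ge rb$, we also have $G\ge(\sum\lambda_ib^i-v)^+$.

Let $\partial$ denote differentiation in $\mathbf b$ in a fixed direction $(\eta^i)$. The form $\mathcal Q$ is positive definite, so $(y,z,t)\mapsto\mathcal Q(y,z)/t$ is subadditive for $t>0$. Multiplying (4.3) by $\lambda_i(\eta^i)^2$ and summing, we find

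$$\partial^2\Theta+\frac{\mathcal Q(r\partial\Theta_r,\partial\Theta)}{r^2|\Theta_{rr}|}\le0 .$$

At the maximizing $r$,

$$G_v=-r,\quad \partial G=\partial\Theta,\quad G_{vv}=\frac1{|\Theta_{rr}|},\quad\partial G_v=-\frac{\partial\Theta_r}{|\Theta_{rr}|},\quad\partial^2G=\partial^2\Theta+\frac{(\partial\Theta_r)^2}{|\Theta_{rr}|}.$$

With $\hat\chi=-\partial G/G_v$, the last inequality becomes

$$\partial^2G+2\nu^2\hat\chi\,\partial G_v+\nu^2\hat\chi^2G_{vv}\le0.\tag{4.4}$$

*Step 2: comparison.* We use the monotonicity argument for forward-backward equations, as in [7]. Let $v<v^*<\|X\|_\infty$, and let $(V^*,D^*)$ be an optimal pair with $V^*_0=v^*$, given by Lemma 2.2(b). Solve

$$\mathrm dV=\nu\hat\chi(V,\mathbf b)\,\mathrm dW^1,\qquad V_0=v,$$

up to its explosion time, taking $(\eta^i_t)$ as the direction in $\hat\chi$. Put $D=G(V,\mathbf b)$. By Itô's formula and (4.4), $D-D_0$ is a $W^2$-integral minus an increasing process.

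Suppose that $D_0<D_0^*$. Let $\zeta$ be the first time that $V=V^*$ or $D=D^*$, and let $\zeta=T$ if there is no such time. Before $\zeta$,

$$0\le D<D^*,\qquad -D^*<-D\le V<V^* .$$

So there is no explosion on $[0,\zeta]$, and all four processes are dominated there by a square integrable variable. The product $\Pi=(V^*-V)(D^*-D)$ is then a submartingale on $[0,\zeta]$, with $\Pi_0>0$.

On the other hand $\Pi_\zeta=0$. Otherwise $\zeta=T$ with both factors positive, and

$$D^*_T>D_T\ge(X-V_T)^+\ge(X-V_T^*)^+=D_T^*.$$

This contradiction shows that $D_0^*\le G(v,\mathbf b_0)$. Letting $v\uparrow v^*$ and $\epsilon\downarrow0$ gives

$$D_0^*\le\sup_{x>0}e^{-x}\big(R_x(X)-v^*\big).$$

Since $-D_0^*$ is a subgradient of $H(\cdot,X)$ at $v^*$, integration over $v^*$ completes the proof. □

### 4.3 A Comparison to Earlier Work

Minimization of expected shortfall was solved in complete markets in [2, 3], and asymptotic approximations under stochastic volatility are given in [10]. Those papers fix a lower bound on wealth in advance. Following [8], we do not.

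In the non-traded asset model, the exact solutions known to us concern the symmetric quadratic loss [4], or rest on the power transformation of Zariphopoulou [16]. The latter gives formulas for exponential utility [6, 13], and has been extended to path dependent claims [15] and stochastic correlation [5]. It requires wealth to factor out of the value function, which fails for (1.2). We know of no earlier exact solution for the loss (1.2) with a nonconstant claim and $0<|\nu|<1$.

For a binary claim, the HJB equation reduces to $H_{vv}H_{bb}=\nu^2H_{vb}^2$ (Appendix A). This equation is known in Gaussian analysis. It is solved by the Gaussian copula, a fact that underlies the proof of Borell's noise stability theorem in [12]. Ivanisvili & Volberg [9, Section 2.3] show by a hodograph transformation that it is locally equivalent to a linear system with constant coefficients, and they also study quasilinear equations related to (3.5). The idea of local linearization is therefore theirs.

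What is new here is the solution of the global problem. The shortfall boundary data become the payoff of an American option, the transformation is invertible over all of $\mathcal S$, and the resulting function is the value of the hedging problem.

## 5 Small Shortfall Thresholds

We now describe how $u(\xi,\mathbf 1_A)$ approaches the superhedging price $1$ as $\xi\downarrow0$. For $p=2$ there are three regimes, according to the sign of the drift $\kappa=\nu^2-\frac12$ of $\log(M/N)$. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.1.** *Let $p=2$ and let $A\in\mathcal F^B_T$ have probability $b\in(0,1)$. Put $\delta=1-u(\xi,\mathbf 1_A)$ and $\Lambda=\log(1/\xi)$. As $\xi\downarrow0$:*

*(a) if $\nu^2<\frac12$, then $\delta\sim\sqrt{2\xi}\;b^{-1/(2-4\nu^2)}$;*

*(b) if $\nu^2=\frac12$, then $\log\delta=-\frac12\Lambda+\big(\Phi^{-1}(1-\tfrac b2)+o(1)\big)\sqrt{\Lambda/2}$;*

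*(c) if $\nu^2>\frac12$, then $\log\delta=-(1-\nu^2)\Lambda+\big(|\nu|\nu'\,\Phi^{-1}(1-b)+o(1)\big)\sqrt{2\Lambda}$.*

*Proof.* In case (a), the proof of Theorem 4.1 shows that $H_{vv}=e^{-x}\to e^{-\bar x}=b^{1/(1-2\nu^2)}$ as $v\uparrow1$. Since $H$ and $H_v$ vanish at $v=1$, the result follows.

In the other cases, let $h(x)=1-\Psi_x(b)$. This function is positive, continuous and nonincreasing, and tends to zero. Let $x(\delta)=\inf\{x:h(x)\le\delta\}$. From $F(1-\delta,b)=\sup_xe^{-x}(\delta-h(x))$ and (3.3), we get for small $\delta$

$$\tfrac18\delta^2e^{-x(\delta/2)}\le H(1-\delta,\mathbf 1_A)\le\delta^2e^{-x(\delta)}.\tag{5.1}$$

If $Q_x$ is the quantile function of $L_x$, then $h(x)=\int_0^{1-b}Q_x$. So for small $\epsilon>0$,

$$\epsilon\,Q_x(1-b-\epsilon)\le h(x)\le Q_x(1-b).\tag{5.2}$$

Write $d=\log(1/\delta)$.

In case (b), $\tau_x$ has the law of $x^2/Z^2$ with $Z$ standard normal. By (3.8), $x^{-2}\log L_x$ converges in law to $-1/(4Z^2)$. With $z=\Phi^{-1}(1-b/2)$, (5.2) gives $\log h(x)\sim-x^2/(4z^2)$. Then (5.1) gives $\Lambda=2d+(2z+o(1))\sqrt d$, which we invert.

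In case (c), $\tau_x$ has mean $x/\kappa$ and variance $x/\kappa^3$. By (3.8), $\log L_x$ is a Lévy process in $x$ with mean $-\nu'^2x/(2\kappa)$ and variance $s^2x/(4\kappa^3)$. With $z=\Phi^{-1}(1-b)$, the central limit theorem and (5.2) give

$$\log h(x)=-\frac{\nu'^2x}{2\kappa}+\Big(\frac{sz}{2\kappa^{3/2}}+o(1)\Big)\sqrt x .$$

Hence $\nu'^2x(\delta)=2\kappa d+(|\nu|z+o(1))\sqrt{2d}$. Since $2\nu'^2+2\kappa=1$, (5.1) gives $\nu'^2\Lambda=d+(|\nu|z+o(1))\sqrt{2d}$, which we invert. □

The leading exponent can be found in greater generality, using martingales supplied by the power transformation of [16].

**Proposition 5.2.** *For every $p>1$ and every $A\in\mathcal F^B_T$ with $0<P(A)<1$,*

$$1-u(\xi,\mathbf 1_A)=\xi^{\min(1/p,\,1-\nu^2)+o(1)}\qquad\text{as }\xi\downarrow0 .$$

*This remains true if the stock has a constant nonzero Sharpe ratio.*

*Proof.* Write $\nu_1=\nu$ and $\nu_2=\nu'$. Let $j\in\{1,2\}$ and $1<k<1/(1-\nu_j^2)$. We claim that for every $E\in\mathcal F^B_T$ of positive probability, there is a nonnegative $L^k$-martingale $Z=1+\int\psi\,\mathrm dW^j$ with $Z_T=0$ off $E$.

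To see this, let $b_t=P(E\mid\mathcal F_t)$, with $\mathrm db=\eta\,\mathrm dB$, and set

$$n=\frac{k-1}{1-k(1-\nu_j^2)},\qquad\frac{\mathrm dZ}{Z}=\frac{n\nu_j}{k-1}\,\frac{\eta}{b}\,\mathrm dW^j,$$

up to the times $\zeta_i=T\wedge\inf\{t:b_t\le1/i\}$. By Itô's formula, $Z^kb^{-n}$ is a local martingale. So $\mathbb E[Z_\zeta^kb_\zeta^{-n}]\le b_0^{-n}$ for all stopping times $\zeta\le\zeta_i$. Hence $Z_{\zeta_i}$ converges in $L^k$, and $\mathbb E[Z^k_{\zeta_i};E^c]\le(ib_0)^{-n}\to0$. This proves the claim.

We now show that $H(1-\delta,\mathbf 1_A)=\delta^{\max(p,1/\nu'^2)+o(1)}$. Below, $C$ and $C'$ are positive constants independent of $\delta$.

For the upper bound, not trading gives $H\le\delta^p$. Next take $j=1$, $E=A^c$ and $1<k<1/\nu'^2$, and stop the wealth $V=1-\delta Z$ when it reaches zero. A loss occurs only if it is stopped, so $H\le C\delta^k$ by Doob's inequality.

For the lower bound, let $k>\max(p,1/\nu'^2)$. Its conjugate exponent satisfies $k'<\min(q,1/\nu^2)$. Take $Z$ from the claim with $j=2$, $E=A$ and exponent $k'$, and stop it when it reaches a level $R$. Then

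$$\mathbb E[Z_T;A^c]\le CR^{1-k'},\qquad\mathbb E[Z_T^q]\le CR^{q-k'}.$$

Choose $R=(2C/\delta)^{k-1}$. By (2.1), every admissible $V$ with $V_0=1-\delta$ satisfies $\mathbb E[Z_T(\mathbf 1_A-V_T)]\ge\delta/2$. Hölder's inequality gives

$$pH\ge(\delta/2)^p\,(CR^{q-k'})^{1-p}=C'\delta^k .$$

Finally, suppose the Sharpe ratio is a nonzero constant. Under the minimal martingale measure we are in the model of Section 2, with the same $\sigma$-field $\mathcal F^B_T$. The density of this measure and its reciprocal have moments of all orders. By Hölder's inequality, the $L^p(P)$-norm of a shortfall lies, up to constants, between its $L^{p-\epsilon}$-norm and its $L^{p+\epsilon}$-norm under that measure. The exponent just found is continuous in $p$, so it is unchanged. □

## 6 Conclusions

When the hedging stock is a martingale with constant correlation to the non-traded asset, the shortfall problem for binary options has a linear structure. For $p\ge2$ it is solved by one perpetual American option. For $p=2$ the risk and the hedge are explicit, and the same formulas bound the risk of every bounded claim on the non-traded asset. Once $\nu^2$ exceeds $1-1/p$, the exponent governing the approach to the superhedging price depends only on the correlation.

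The exact results use the absence of drift, which lets us eliminate time, and the convexity of $\ell'$. For a stock with drift, and for $1<p<2$, we have obtained only the exponent in Proposition 5.2.

## A Linearization at the PDE Level

This appendix is a formal calculation, and the proofs above do not rely on it.

Suppose that the value function of a binary claim has the form $H(V_t,b_t)$. Taking $\mathrm dV=\varphi\,\eta\,\mathrm dW^1$ and cancelling the factor $\eta^2$, the HJB equation is

$$\inf_\varphi\big(H_{bb}+2\nu\varphi H_{vb}+\varphi^2H_{vv}\big)=H_{bb}-\nu^2\frac{H_{vb}^2}{H_{vv}}=0 .$$

Differentiating in $v$ shows that $F=-H_v$ solves (3.5). The coefficients of (3.5) depend only on the gradient of $F$. The Legendre transform in both variables,

$$r=-F_v,\qquad K=F_b,\qquad c=F+rv-Kb,$$

therefore turns it into the linear equation (3.9).

On the edge $b=0$ we have $F=f(-v)$, which becomes $c=-f^*(r)$ with $c_K=0$. On the edge $b=1$ we have $F=f(1-v)$, which becomes $c=r-K-f^*(r)$ with $c_K=-1$. These are the value matching and smooth fit conditions for the payoff $(r-K)^+-f^*(r)$ in (3.1).
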